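\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Socially Fair Clustering:\\ A Short Proof of Parameterized Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{AMS26} proved that $\ell_p$-Socially Fair Clustering has a
$(17+6\sqrt6+\varepsilon)$-approximation in FPT time parameterized by the number of
groups $\ell$. They start from a solution with $k+\ell$ centers, obtained by iterative
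LP rounding, and remove the surplus by color coding. We give a short proof that uses
neither step and relies on no outside theorem. It consists of a knapsack recursion, a
greedy rounding of estimated distances, and the perceptron rule for correcting the
estimates. The resulting algorithm is deterministic, has approximation factor
$27+\varepsilon$, and runs in time $(\ell/\varepsilon)^{O(\ell)}n^{O(1)}$ for every
$p\ge1$.
\end{abstract}

\section{Introduction}

\subsection{Overview}
A clustering of small total cost can still serve one part of the population badly.
\emph{Socially Fair Clustering}, proposed by \citet{ABV21} and \citet{GSV21} and
considered earlier as a robust location problem by \citet{AGGN10}, therefore judges a
solution by the group that it serves worst. The input consists of an $n$-point metric
space $(X,d)$, candidate centers $F\subseteq X$, an integer $k$, and weight functions
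$w_1,\dots,w_\ell\colon X\to\R_{\ge0}$, one per group. For $p\ge 1$, the
\emph{$\ell_p$-Clustering} problem is to choose $k$ centers $C\subseteq F$ minimizing
\[
\cost(C)=\max_{i\in[\ell]}\Bigl(\sum_{u\in X}w_i(u)\,d(u,C)^p\Bigr)^{1/p}.
\]
We are interested in algorithms whose running time may be exponential in $\ell$ but
must be polynomial in $n$ and $k$.

\subsection{Known results}
In polynomial time, \citet{MV21} achieve the factor
$O(\log\ell/\log\log\ell)^{1/p}$, and a hardness result of \citet{BCMN14} matches it
for $p=1$. With $k$ as the parameter, \citet{GJ23} achieve $3+\varepsilon$.
\citet{GSV22} found a $(5+2\sqrt6)$-approximation that opens $k+\ell$ centers, and asked
whether $k$ centers and a constant factor are attainable in time $f(\ell)n^{O(1)}$.
The main theorem of \citet{AMS26} says that they are.

\begin{theorem}[{\citealp[Theorem~1.1]{AMS26}}]\label{thm:AMS}
$\ell_p$-Clustering can be approximated within $17+6\sqrt6+\varepsilon$ in time
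$f(\ell,p,1/\varepsilon)\,n^{O(1)}$, for any $\varepsilon>0$.
\end{theorem}

The only proof we know of has two stages. The first is the bicriteria theorem of
\citet{GSV22}. It solves a sequence of linear programs, in the iterative rounding
framework of \citet{KLS18}, and uses a bound on the support of the vertices of a matroid
polytope with $\ell$ side constraints. The second stage closes $\ell$ centers. It
combines a reassignment lemma, color coding, and an enumeration of the discretized cost
profiles of the centers to be closed.

\subsection{Other related work}
Several of our ingredients are borrowed. The greedy choice of well-separated
representatives and the two-coloring of their nearest-neighbor forest come from
\citet{CGTS02}. The round-or-cut method goes back to \citet{CFLP00}. \citet{CN19} apply
it to center problems with one variable per client, and \citet{AAKZ20} combine it with
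dynamic programming to avoid extra centers in colorful $k$-center. Closest to our
argument is \citet{CMV22}, who use round-or-cut and the reduction of \citet{CGTS02} to
round a convex relaxation of fair clustering at random. Our vectors $a(v)$ below are a
variant of their lower bounds on the cost of a cluster that contains no center.

It is known that multidimensional knapsack can be solved in FPT time if the budgets may
be exceeded slightly; see \citet{BCCJZ26}. We include a direct proof, based on the
technique of \citet{Lampis14} of rounding geometrically along a recursion of logarithmic
depth. Our outer loop is the relaxation method of \citet{Agmon54} and \citet{MS54}, with
the perceptron analysis of \citet{Novikoff62}.

\subsection{Our results}
We prove the following statement. Since $17+6\sqrt6>31$, it implies
Theorem~\ref{thm:AMS}.

\begin{theorem}\label{thm:main}
For all $p\ge1$ and $\varepsilon\in(0,1/2]$, a deterministic algorithm finds a
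$(27+\varepsilon)$-approximate solution to $\ell_p$-Clustering, with $k$ centers, in time
$(\ell/\varepsilon)^{O(\ell)}\,n^{O(1)}$.
\end{theorem}

The proof is self-contained. It needs no linear programming, no bicriteria theorem and no
color coding, and the only quantity it guesses is the optimal value. The new step is
Lemma~\ref{lem:round}: three calls to a knapsack routine either round a vector of
estimated distances or expose an error in it. The exponent $O(\ell)$ improves on the
exponent $\ell^2$ of \citet{AMS26}, and the bound does not depend on $p$. We do not
address the other results of that paper, which include a better factor for $p=1$.

\section*{Organization}
Section~\ref{sec:prelim} fixes notation and normalizes the instance.
Section~\ref{sec:overview} explains the idea, and Section~\ref{sec:fpt} proves
Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}
We assume $1\le k\le|F|$ and $n\ge2$. It is enough to open at most $k$ centers, because
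further centers never increase the cost. Let $\mu_u=\max_i w_i(u)$, and let
$U=\{u\in X:\mu_u>0\}$ be the set of \emph{clients}. On $\R^U$ we use the norm
\[
\|r\|=\max_{i\in[\ell]}\Bigl(\sum_{u\in U}w_i(u)\,|r_u|^p\Bigr)^{1/p},
\]
which is monotone on nonnegative vectors. Fix an optimal solution $C^*$ and put
$r^*_u=d(u,C^*)$, so that $\OPT=\|r^*\|$. Inequalities between vectors are
coordinatewise, and $\one$ is the all-ones vector. For vectors $a(v)$ indexed by the
elements of a set $S$, we write $a(S)=\sum_{v\in S}a(v)$.

\paragraph{Normalization.}
We have $\OPT=0$ exactly when $U\subseteq F$ and $|U|\le k$, so assume $\OPT>0$.
The number $\tau=\max_u\mu_u(r_u^*)^p$ satisfies $\tau\le\OPT^p\le n\tau$, and it is one
of the at most $n^2$ numbers $\mu_ud(u,c)^p$ with $u\in U$, $c\in F$. Trying all positive
candidates for $\tau$ and all $0\le j\le\lceil\log_{1+\varepsilon}n\rceil$, we meet a
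value $B=\tau(1+\varepsilon)^j$ with $\OPT^p\le B\le(1+\varepsilon)\OPT^p$. After
dividing the weights by this $B$,
\begin{equation}\label{eq:opt}
1/(1+\varepsilon)\le\OPT\le1 .
\end{equation}

Running times count arithmetic operations, with $p$-th powers at unit cost. For rational
input and integer $p$, the algorithm can be carried out on rational numbers of length
polynomial in $p$ and the input size.

\section{Proof Overview}\label{sec:overview}
We maintain an estimate $r$ of the unknown vector $r^*$. From $r$ we greedily select
representatives $D$ such that every client is near one of them, and every $v\in D$ is
the center of a ball of radius $\delta_v>3r_v$, these balls being disjoint. If
$|D|=k+m$, then $m$ representatives have to be closed. We can afford to close $v$ when
the cost of leaving its ball empty is small and its nearest neighbor in $D$ stays open.
The second condition can always be met for half of any set of representatives. So it
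suffices to find $2m$ balls that are cheap to leave empty.

The optimal solution leaves at least $m$ balls empty. Hence a knapsack routine with
$\ell$ budgets finds $m$ cheap balls; this is the only step that is exponential in
$\ell$. We call the routine twice more on the remaining balls. If each call finds many
new ones, we reach $2m$. If some call finds few, then the optimal solution must leave
more than a third of the previously found balls empty. On those balls the average of
$(r^*_v/\delta_v)^p$ exceeds $1/3$, whereas the average of $(r_v/\delta_v)^p$ is at most
$1/3$. This gives a direction in which to correct $r$, and polynomially many corrections
suffice.

\section{FPT algorithm for \texorpdfstring{$\ell_p$}{lp}-socially fair clustering}
\label{sec:fpt}

\subsection{Knapsack with \texorpdfstring{$\ell$}{l} budgets}

\begin{lemma}\label{lem:knapsack}
Given a set $A$ of at most $n$ items with vectors $a(v)\in\R^\ell_{\ge0}$, one can find in
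time $(\ell/\varepsilon)^{O(\ell)}n^{O(1)}$ a set $T\subseteq A$ such that
$a(T)\le(1+\varepsilon)\one$, and $|T|\ge|M|$ for every $M\subseteq A$ with
$a(M)\le\one$.
\end{lemma}

\begin{proof}
Let $b(v)=a(v)+\frac{\varepsilon}{4n}\one$, $s=\lceil\log_2n\rceil$ and
$\rho=1+\frac{\varepsilon}{4s}$. The \emph{type} of a nonempty set $S$ consists of $|S|$
and the $\ell$ integers $\lfloor\log_\rho b_i(S)\rfloor$; the empty set has its own type.
We compute a list of subsets of $A$ recursively. If $|A|\le1$, list all subsets.
Otherwise, split $A$ into two halves, compute their lists, and form all unions of one set
from each list. Among the unions $S$ with $b(S)\le(1+\varepsilon)\one$, keep one of each
type. Output a largest set $T$ in the final list with $a(T)\le(1+\varepsilon)\one$.

Suppose $a(M)\le\one$. Then
$\rho^sb(M)\le(1+\frac\varepsilon2)(1+\frac\varepsilon4)\one\le(1+\varepsilon)\one$.
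We claim that the list of any part $A'$ with $|A'|\le2^j$, $j\le s$, contains a set $S$
with $|S|=|M\cap A'|$ and $b(S)\le\rho^j\,b(M\cap A')$. This is clear for $|A'|\le1$.
Otherwise, by induction, one of the unions has the right size and $b$-value at most
$\rho^{j-1}b(M\cap A')\le(1+\varepsilon)\one$, and the kept set of its type loses at most
one more factor $\rho$. Taking $A'=A$ gives $|T|\ge|M|$.

For a nonempty kept set, each $b_i(S)$ lies in $[\frac{\varepsilon}{4n},2]$, so
$\lfloor\log_\rho b_i(S)\rfloor$ takes $O(\varepsilon^{-2}\ln^2n)$ values. Since
$(\ln n)^{2\ell}\le(2\ell)!\,n$, every list has at most
$(\ell/\varepsilon)^{O(\ell)}n^2$ sets, and the time bound follows.
\end{proof}

\subsection{Rounding or correcting an estimate}

\begin{lemma}\label{lem:round}
Suppose $\OPT\le1$. Given $r\in\R^U$ with $r_u\ge d(u,F)$ for all $u$, one can find in
time $(\ell/\varepsilon)^{O(\ell)}n^{O(1)}$ either
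\begin{enumerate}
\item a set $C\subseteq F$ with $|C|\le k$ and $\cost(C)\le20\|r\|+7(1+\varepsilon)$, or
\item a vector $\lambda\in\R^U_{\ge0}$ with
$\sum_u\lambda_ur_u^p<\sum_u\lambda_u(r^*_u)^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $D=\varnothing$ and scan the clients by nondecreasing $r_u$. If some $v\in D$
has $d(u,v)\le6r_u$, set $\pi(u)=v$. Otherwise add $u$ to $D$ and set $\pi(u)=u$. Then,
for all $u\in U$ and all distinct $v,v'\in D$,
\begin{equation}\label{eq:filter}
d(u,\pi(u))\le6r_u,\qquad r_{\pi(u)}\le r_u,\qquad d(v,v')>6\max(r_v,r_{v'}).
\end{equation}
To \emph{open} $v\in D$ means to put a point of $F$ nearest to $v$ into $C$; this point is
within distance $r_v$ of $v$. If $\pi(u)$ is open, then $d(u,C)\le7r_u$. So if
$|D|\le k$, we open all of $D$ and are done. Assume now that $m=|D|-k\ge1$.

\paragraph{The optimum leaves $m$ balls empty.}
For $v\in D$ let $\delta_v=\frac12d(v,D\setminus\{v\})$. By~\eqref{eq:filter},
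$\delta_v>3r_v$. The balls $\{u\in X:d(u,v)<\delta_v\}$ are disjoint, so at most $k$ of
them meet $C^*$. Thus the (unknown) set $M=\{v\in D:r^*_v\ge\delta_v\}$ has $|M|\ge m$.
Define
\[
g_u=\max\bigl(0,\ \delta_{\pi(u)}-d(u,\pi(u))\bigr),\qquad
a_i(v)=\sum_{u:\,\pi(u)=v}w_i(u)\,g_u^p .
\]
If $\pi(u)\in M$, then $g_u\le r^*_u$ by the triangle inequality. Hence $a(M)\le\one$.

\paragraph{Three knapsack calls.}
Let $T_0=\varnothing$. For $j=0,1,2$, apply Lemma~\ref{lem:knapsack} to $D\setminus T_j$
and add its output to $T_j$ to obtain $T_{j+1}$. Then $a(T_3)\le3(1+\varepsilon)\one$.
Since $a(M\setminus T_j)\le\one$, we also have
\begin{equation}\label{eq:growth}
|T_{j+1}|-|T_j|\ \ge\ |M\setminus T_j|\ \ge\ m-|M\cap T_j| .
\end{equation}
We distinguish two cases, which the algorithm can tell apart without knowing $M$.

\paragraph{Slow growth: $|T_{j+1}|<m+\frac23|T_j|$ for some $j$.}
Now~\eqref{eq:growth} gives $|M\cap T_j|>|T_j|/3$, and so
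\[
\sum_{v\in T_j}\Bigl(\frac{r_v}{\delta_v}\Bigr)^p\ \le\ \frac{|T_j|}{3}\ <\ |M\cap T_j|
\ \le\ \sum_{v\in T_j}\Bigl(\frac{r^*_v}{\delta_v}\Bigr)^p .
\]
We return $\lambda$, with $\lambda_v=\delta_v^{-p}$ on $T_j$ and $\lambda_u=0$ elsewhere.

\paragraph{Fast growth: $|T_{j+1}|\ge m+\frac23|T_j|$ for all $j$.}
Now $|T_3|\ge(1+\frac23+\frac49)m>2m$. Order the pairs of points of $D$ by distance,
breaking ties arbitrarily, and let $\{v,\sigma(v)\}$ be the first pair containing $v$.
Thus $d(v,\sigma(v))=2\delta_v$. These pairs form a forest, because the last edge of a
cycle would be the first pair of neither of its ends. Color the forest properly with two
colors, choose a set $S\subseteq T_3$ of $m$ points of the same color, and open the $k$
points of $D\setminus S$.

Consider a client $u$ with $v=\pi(u)\in S$. The point $\sigma(v)$ is open, and
$r_{\sigma(v)}\le\delta_v/3$ by~\eqref{eq:filter}. Using $\delta_v\le d(u,v)+g_u$ and
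$d(u,v)\le6r_u$, we obtain
\[
d(u,C)\ \le\ d(u,v)+2\delta_v+\tfrac13\delta_v
\ \le\ \tfrac{10}3d(u,v)+\tfrac73g_u\ \le\ 20r_u+\tfrac73g_u .
\]
Every other client has $d(u,C)\le7r_u$. The triangle inequality for $\|\cdot\|$ yields
\[
\cost(C)\ \le\ 20\|r\|+\tfrac73\max_ia_i(S)^{1/p}\ \le\ 20\|r\|+7(1+\varepsilon).
\qedhere
\]
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume~\eqref{eq:opt}. We use the coordinates $x_u=\mu_ur_u^p$, in which the optimum is
the point $x^*\in[0,1]^U$ with $x^*_u=\mu_u(r^*_u)^p$. Let $\eta=\varepsilon/(2n)$, and
consider the (unknown) cube
\[
Q=\{y\in\R^U:x^*\le y\le x^*+2\eta\one\}
\]
with center $z=x^*+\eta\one$. Given any $x\in\R^U$, the first applicable rule below
produces either a solution or a vector $h\ne0$ such that
\begin{equation}\label{eq:cut}
\langle h,y\rangle\ge\langle h,x\rangle\qquad\text{for all }y\in Q .
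\end{equation}
\begin{enumerate}
\item If $x_u<\mu_ud(u,F)^p$ for some $u$, let $h$ be the $u$-th unit vector.
Then~\eqref{eq:cut} holds because $r_u^*\ge d(u,F)$.
\item If $\sum_uw_i(u)x_u/\mu_u>1+\varepsilon$ for some $i$, let $h_u=-w_i(u)/\mu_u$.
Then~\eqref{eq:cut} holds because on $Q$ this sum is at most
$\OPT^p+2\eta n\le1+\varepsilon$.
\item Otherwise, $r_u=(x_u/\mu_u)^{1/p}$ satisfies $r_u\ge d(u,F)$ and
$\|r\|\le1+\varepsilon$. Apply Lemma~\ref{lem:round}. If it returns $C$, output $C$ and
stop. If it returns $\lambda$, let $h_u=\lambda_u/\mu_u$. Then
$\langle h,x\rangle<\langle h,x^*\rangle\le\langle h,y\rangle$ for all $y\in Q$.
\end{enumerate}

The algorithm starts at $x=0$. Each time it obtains a vector $h$, it rescales $h$ so that
$\|h\|_1=1$, replaces $x$ by $x+\eta h$, and repeats. Applying~\eqref{eq:cut} to
$y=z-\eta\sign(h)\in Q$ gives $\langle h,z-x\rangle\ge\eta$. As $\|h\|_2\le1$, it follows
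that
\[
\|z-x-\eta h\|_2^2=\|z-x\|_2^2-2\eta\langle h,z-x\rangle+\eta^2\|h\|_2^2
\le\|z-x\|_2^2-\eta^2 .
\]
Initially $\|z-x\|_2^2\le4n$. Therefore, after at most $4n/\eta^2=16n^3/\varepsilon^2$
updates, the algorithm outputs a set $C$ of at most $k$ centers with
\[
\cost(C)\le27(1+\varepsilon)\le27(1+\varepsilon)^2\OPT .
\]

Finally, we run this procedure for each of the $O(n^2\varepsilon^{-1}\log n)$ guesses $B$
from Section~\ref{sec:prelim}, abandoning a run if it exceeds the bound on the number of
updates or meets $h=0$. Whatever the guess, any output consists of at most $k$ points of
$F$. We return the cheapest output. Replacing $\varepsilon$ by $\varepsilon/81$ gives the
factor $27+\varepsilon$, and the total time is $(\ell/\varepsilon)^{O(\ell)}n^{O(1)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Abbasi et~al.(2021)]{ABV21}
M.~Abbasi, A.~Bhaskara, and S.~Venkatasubramanian.
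Fair clustering via equitable group representations. In \emph{FAccT}, 2021.

\bibitem[Agmon(1954)]{Agmon54}
S.~Agmon. The relaxation method for linear inequalities.
\emph{Canadian Journal of Mathematics}, 6, 1954.

\bibitem[Anand et~al.(2026)]{AMS26}
A.~Anand, Y.~Makarychev, and L.~Shan.
Socially fair clustering: Parameterized approximation and local search.
arXiv preprint, August 2026.

\bibitem[Anegg et~al.(2020)]{AAKZ20}
G.~Anegg, H.~Angelidakis, A.~Kurpisz, and R.~Zenklusen.
A technique for obtaining true approximations for $k$-center with covering constraints.
In \emph{IPCO}, 2020. arXiv:2007.03946.

\bibitem[Anthony et~al.(2010)]{AGGN10}
B.~Anthony, V.~Goyal, A.~Gupta, and V.~Nagarajan.
A plant location guide for the unsure: Approximation algorithms for min-max location
problems. \emph{Mathematics of Operations Research}, 35(1), 2010.

\bibitem[Bhattacharya et~al.(2014)]{BCMN14}
S.~Bhattacharya, P.~Chalermsook, K.~Mehlhorn, and A.~Neumann.
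New approximability results for the robust $k$-median problem. In \emph{SWAT}, 2014.

\bibitem[Brinkop et~al.(2026)]{BCCJZ26}
H.~Brinkop, H.~Chen, L.~Chen, K.~Jansen, and G.~Zhang.
Approximation algorithms for integer programming with resource augmentation.
arXiv:2512.24302, 2026.

\bibitem[Carr et~al.(2000)]{CFLP00}
R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips.
Strengthening integrality gaps for capacitated network design and covering problems.
In \emph{SODA}, 2000.

\bibitem[Chakrabarty and Negahbani(2019)]{CN19}
D.~Chakrabarty and M.~Negahbani. Generalized center problems with outliers.
\emph{ACM Transactions on Algorithms}, 15(3), 2019. arXiv:1805.02217.

\bibitem[Charikar et~al.(2002)]{CGTS02}
M.~Charikar, S.~Guha, \'E.~Tardos, and D.~Shmoys.
A constant-factor approximation algorithm for the $k$-median problem.
\emph{Journal of Computer and System Sciences}, 65(1), 2002.

\bibitem[Chlamt\'a\v{c} et~al.(2022)]{CMV22}
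E.~Chlamt\'a\v{c}, Y.~Makarychev, and A.~Vakilian.
Approximating fair clustering with cascaded norm objectives.
In \emph{SODA}, 2022. arXiv:2111.04804.

\bibitem[Ghadiri et~al.(2021)]{GSV21}
M.~Ghadiri, S.~Samadi, and S.~Vempala.
Socially fair $k$-means clustering. In \emph{FAccT}, 2021.

\bibitem[Ghadiri et~al.(2022)]{GSV22}
M.~Ghadiri, M.~Singh, and S.~Vempala.
Constant-factor approximation algorithms for socially fair $k$-clustering.
arXiv:2206.11210, 2022.

\bibitem[Goyal and Jaiswal(2023)]{GJ23}
D.~Goyal and R.~Jaiswal. Tight FPT approximation for socially fair clustering.
\emph{Information Processing Letters}, 2023. arXiv:2106.06755.

\bibitem[Krishnaswamy et~al.(2018)]{KLS18}
R.~Krishnaswamy, S.~Li, and S.~Sandeep.
Constant approximation for $k$-median and $k$-means with outliers via iterative rounding.
In \emph{STOC}, 2018.

\bibitem[Lampis(2014)]{Lampis14}
M.~Lampis. Parameterized approximation schemes using graph widths.
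In \emph{ICALP}, 2014. arXiv:1311.2466.

\bibitem[Makarychev and Vakilian(2021)]{MV21}
Y.~Makarychev and A.~Vakilian.
Approximation algorithms for socially fair clustering. In \emph{COLT}, 2021.

\bibitem[Motzkin and Schoenberg(1954)]{MS54}
T.~Motzkin and I.~Schoenberg. The relaxation method for linear inequalities.
\emph{Canadian Journal of Mathematics}, 6, 1954.

\bibitem[Novikoff(1962)]{Novikoff62}
A.~Novikoff. On convergence proofs on perceptrons.
In \emph{Symposium on the Mathematical Theory of Automata}, 1962.

\end{thebibliography}

\end{document}
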